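# The inverse information bottleneck problem

Claude

*Autonomous unpublished manuscript*

---

Call an encoder of a source $X$ *realizable* if it is the unique solution of the information bottleneck problem for some relevance variable $Y$. We ask which encoders are realizable. A distortion measure can be fitted to any encoder, but a relevance variable cannot. An encoder may be *dominated* by a second one, of the same rate, that keeps at least as much information about every $Y$ at once. We show that for encoders with linearly independent posteriors this is the only obstruction, up to an arbitrarily small error, and we find where it sets in. Every positive encoder with two codewords is realizable, whatever the source. The symmetric encoder on $n\ge3$ letters is realizable exactly when its rate exceeds a threshold, which tends to 2 nats as $n$ grows. A random encoder with $n$ letters and $k$ codewords is realizable for $k\le c\ln n$ and dominated for $C\ln n\le k\le n$. Bottleneck optimality can therefore be refuted from the encoder alone, without knowing what is relevant.

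---

## 1 Introduction

Tishby, Pereira and Bialek [1] objected to rate distortion theory on the ground that it lets us select features arbitrarily, through the choice of a distortion measure. The objection can be made exact: every encoder is optimal for some distortion [2, 3]. Their remedy was to let a second variable $Y$ decide what should be kept. But $Y$ must also be chosen, and one may wonder whether the arbitrariness has only been moved. Is every encoder an optimal bottleneck for some $Y$?

The question matters when the principle is offered as an explanation, as it has been for retinal codes [4] and for color names [5]. The encoder is observed, while the relevance variable is a hypothesis. If every encoder were optimal for some $Y$, a failed test could always be blamed on that hypothesis.

Exact results on the bottleneck mostly start from a given $Y$. The problem is solved for symmetric channels [6, 7, 8], and Tang and Chen [9] recently proved that two codewords suffice for a binary source, with an encoder that depends on $Y$. The closest result that holds for all $Y$ at once comes from broadcast channels. Geng, Nair, Shamai and Wang [10], following [11, 12], showed in effect that for a uniform bit the binary symmetric channel dominates every output-symmetric channel of the same rate. Without symmetry that channel is no longer extremal [13]. We know of no earlier study of the inverse problem.

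In this paper we give a general criterion, and a method for constructing $Y$ from the encoder. We then treat positive encoders with two codewords, all binary sources, and symmetric encoders on any alphabet. Our main theorem shows that a random encoder passes from realizable to dominated when its number of codewords is of the order of the logarithm of the number of letters.

## 2 Optimality with unknown relevance

Let $X$ take $n$ values, with a positive distribution $p$. Let $\Delta$ be the simplex of distributions on these values, with vertices $e_x$. We write $\phi(s)=s\ln s$, $D$ for relative entropy, and $|\cdot|$ for the Euclidean norm. Derivatives on $\Delta$ are taken within its plane.

An encoder $T$ is a channel with rows $P_x$ and output law $Q=pP$. Its rate is $I(X;T)$. We identify $T$ with the law $\tau$ of its posterior $q=p(\cdot|T)$, so codewords with equal posteriors count as one. The encoders are then the probability measures on $\Delta$ with mean $p$. This set is convex and weakly compact, and its extreme points are the measures with linearly independent support.

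A relevance variable is a finite-valued $Y$ such that $T-X-Y$ is a Markov chain. With $W_y=(p(y|x))_x$, the functional of [1] is
$$
\mathcal L(T)=I(X;T)-\beta I(T;Y)=\text{const}+\int\Big[\sum_x\phi(q_x)-\beta\sum_y\phi(\langle W_y,q\rangle)\Big]d\tau(q). \tag{1}
$$
We call $T$ **realizable** if, for some $Y$ and $\beta>0$, it is the unique minimizer of $\mathcal L$ among all encoders.

Uniqueness is needed, since all encoders tie when $Y=X$ and $\beta=1$. More generally, call $Y$ *trivial* if each posterior $p(\cdot|y)$ is $p$ or a vertex. Such a $Y$ is an erased copy of $X$, and $I(T;Y)$ is a fixed multiple of the rate.

### 2.1 Fitting a distortion

The inverse problem of rate distortion theory has a short solution [2, 3]. Given $T$, put $d(x,t)=-\ln p(x|t)$. Any encoder $T'$ with the same codewords and posteriors $p'(\cdot|t)$ satisfies
$$
I(X;T')+\mathbb E\,d(X,T')=H(X)+\mathbb E\,D\big(p'(\cdot|T')\,\|\,p(\cdot|T')\big).
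$$
So $T$ is optimal, and uniquely so if its posteriors are linearly independent.

For the bottleneck, the corresponding tool is the supporting hyperplane argument of Witsenhausen and Wyner [14].

**Lemma 1.** *Let $T$ have linearly independent posteriors. Let $\alpha,b>0$, and let $w_y\ge0$ be finitely many vectors with sum $b\mathbf 1$. If*
$$
\alpha\sum_x\phi(q_x)-\sum_y\phi(\langle w_y,q\rangle)+\text{affine}(q) \tag{2}
$$
*is nonnegative on $\Delta$ and vanishes exactly at the posteriors of $T$, then $T$ is realizable.*

**Proof.** Take $W_y=w_y/b$ and $\beta=b/\alpha$. Since $\phi(bs)=b\phi(s)+s\phi(b)$, the integral of (2) is $\alpha\mathcal L$ plus a constant. A minimizer must be supported on the zeros, and its mean $p$ then fixes the weights. ∎

### 2.2 Comparing encoders for every $Y$

Say that $T'$ **dominates** $T$ if $I(X;T')\le I(X;T)$ and $I(T';Y)\ge I(T;Y)$ for every $Y$. It does so **strictly** if the second inequality is strict for every nontrivial $Y$. An encoder is **dominated** if a different encoder dominates it, and it is then not realizable.

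For $z\in\Delta$, let $I_z(T)$ be the mutual information across the channel $P$ when the input has law $z$. Put
$$
f_T(z)=D(zP\|Q)=\int\phi\Big(\sum_x z_xq_x/p_x\Big)d\tau(q).
$$
With $z_Y=p(\cdot|Y)$ we have
$$
I_z(T)=\sum_xz_xf_T(e_x)-f_T(z),\qquad I(T;Y)=\mathbb E f_T(z_Y)=I_p(T)-\mathbb E\,I_{z_Y}(T). \tag{3}
$$
For symmetric binary channels, the equivalence of (a) and (b) below is Lemma 4 of [10].

**Lemma 2.** *The following are equivalent.*

*(a) $T'$ dominates $T$.*

*(b) $I_z(T')\le I_z(T)$ on $\Delta$, with equality at $p$.*

*(c) $f_{T'}\ge f_T$ on $\Delta$, with equality at the vertices.*

*The domination is strict if equality in (c) holds only at the vertices and at $p$.*

**Proof.** Assume (a). The choice $Y=X$ shows that the rates are equal. A variable $Y$ that has posterior $z$ with small probability, and otherwise reveals $X$, gives (b).

Assume (b). Then $I_z(T)-I_z(T')$ has zero value and gradient at $p$, as do $f_T$ and $f_{T'}$. By (3) the vertex values agree, and (c) follows.

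Finally, (3) shows that (c) implies (a), and it gives the last statement. ∎

## 3 Fitting a relevance variable

### 3.1 A general criterion

We first show that domination is the only new obstruction, if an arbitrarily small error is allowed. The argument follows the pattern of the theorem of Arrow, Barankin and Blackwell on admissible points [15].

**Theorem 3.** *The following are equivalent.*

*(a) For every neighborhood $\mathcal U$ of $T$ there are $Y$ and $\beta$ such that $\mathcal L(T)<\mathcal L(T')$ for all $T'\notin\mathcal U$.*

*(b) $T$ has linearly independent posteriors and is not dominated.*

**Proof.** If $T$ is dominated, or is the midpoint of two other encoders, then one of at most two fixed competitors does at least as well for every $Y$ and $\beta$. So (a) implies (b).

Assume (b), take $\mathcal U$ open, and let $\mathcal K$ be the closed convex hull of its complement. By Milman's theorem the extreme points of $\mathcal K$ lie in that complement, so $T\notin\mathcal K$. By Lemma 2, at each $T'\in\mathcal K$ at least one of the continuous affine functions
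$$
I_p(T)-I_p(T'),\qquad I_z(T')-I_z(T)\quad(z\in\Delta)
$$
is positive. By compactness, finitely many points $z_j$ suffice.

The image of $\mathcal K$ under these finitely many functions is compact and convex, and it misses the nonpositive orthant. Separation gives $\nu_0,\nu_j\ge0$ such that $\sum_j\nu_jI_{z_j}-\nu_0I_p$ is strictly larger on $\mathcal K$ than at $T$.

For small $\varepsilon$, let $Y$ have posterior $z_j$ with probability $\varepsilon\nu_j$ and reveal $X$ otherwise. With $\beta=1/(1-\varepsilon\nu_0)$, Eq. (3) gives $\mathcal L=\beta\varepsilon(\sum_j\nu_jI_{z_j}-\nu_0I_p)$. ∎

### 3.2 Exact solutions from certificates

To realize an encoder exactly, we work in a larger class of functions than (2). Let $r^1,\dots,r^k\in\Delta$ be positive and linearly independent, and let $d(q)=\min_t|q-r^t|$. A **certificate** for these points is a function
$$
\psi(q)=\sum_xc_x\phi(q_x)-\sum_j\phi(\langle w_j,q\rangle)-G(q) \tag{4}
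$$
that vanishes at every $r^t$ and satisfies $\psi\ge\gamma d^2$ on $\Delta$ for some $\gamma>0$. Here the $c_x$ are real, the finitely many vectors $w_j$ are nonnegative, and $G$ is a strictly convex quadratic polynomial.

It is enough to find such a $\psi$ with $G$ convex, and strictly convex on the affine hull of the $r^t$. One then adds to $G$ the squared distance to that hull, multiplied by $\gamma/2$.

Define
$$
J(a,b)=(a+b)\ln(a/b)-2(a-b),\qquad J^{st}=\big(J(r^s_x,r^t_x)\big)_x .
$$

**Lemma 4.** *Suppose that the vectors $J^{st}$, $s<t$, are linearly independent.*

*(a) Any values $a_t$ and gradients $b_t$ at the points $r^t$ are attained by a function $\sum_xc_x\phi(q_x)+\Gamma(q)$ with $\Gamma$ quadratic.*

*(b) If there is a certificate, the encoder with posteriors $r^t$ is realizable.*

**Proof.** (a) Call $\langle b_s+b_t,r^s-r^t\rangle-2(a_s-a_t)$ the *defect* of the data at $(s,t)$. The defect of $\sum_xc_x\phi(q_x)$ is $-\langle c,J^{st}\rangle$. After subtracting such a function, we may assume that all defects vanish.

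Choose affine functions $\pi_t$ with sum 1 and $\pi_t(r^s)=\delta_{st}$, and put $\Pi q=\sum_t\pi_t(q)r^t$. Then
$$
\Gamma(q)=\sum_t\pi_t(q)\Big[a_t+\big\langle b_t,\,q-\tfrac12(r^t+\Pi q)\big\rangle\Big] \tag{5}
$$
has the required values. At $q=r^s$ the bracket equals $a_s+\frac12\langle b_s,r^t-r^s\rangle$, because the defects vanish. The derivative in a direction $v$ is therefore $\frac12\langle b_s,\Pi'v\rangle+\langle b_s,v-\frac12\Pi'v\rangle=\langle b_s,v\rangle$.

(b) Let $\theta=(c,G)$ vary near its given value, and write $\psi_\theta$ for (4). Write $G=\sum_i\langle h_i,q\rangle^2+\text{affine}$, with the $h_i$ depending smoothly on $G$. Fix $\alpha>\max_x|c_x|$ and put $m=\sum_jw_j+\sum_x(\alpha-c_x)e_x$. For small $\varepsilon>0$ the vectors
$$
w_j,\qquad(\alpha-c_x)e_x,\qquad\varepsilon^{-2}(\mathbf 1\pm\varepsilon h_i),\qquad\varepsilon^{-2}\mathbf 1-m
$$
are nonnegative, and their sum is a multiple of $\mathbf 1$. We have
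$$
\varepsilon^{-2}[\phi(1+\varepsilon u)+\phi(1-\varepsilon u)]=u^2+O(\varepsilon^2),\qquad \varepsilon^{-2}\phi(1-\varepsilon^2u)=-u+O(\varepsilon^2).
$$
With a suitable affine term, the function (2) built from these vectors is therefore $\psi_\theta$ plus a remainder. The remainder is smooth in $(\theta,\varepsilon,q)$, up to the boundary of $\Delta$, and vanishes at $\varepsilon=0$.

By (a), the affine map from $\theta$ to the values and gradients of $\psi_\theta$ at the $r^t$ is onto. The implicit function theorem gives $\theta(\varepsilon)$, tending to the given value, for which (2) has zero value and gradient at every $r^t$. For small $\varepsilon$, this function is strictly convex on fixed small balls around the $r^t$ and positive outside them. Lemma 1 applies. ∎

### 3.3 Two codewords

We use the following observation twice.

**(W)** *Let $u$ be continuous on an interval and smooth inside it. Suppose that $u=u'=0$ at two interior points, and that $u''$ has the sign of a strictly convex function. Then $u''>0$ at these two points, and $u>0$ at all other points.*

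Indeed, by Rolle's theorem $u''$ has two zeros strictly between the points, so its signs are $+,-,+$. On the convex pieces $u$ lies above its tangent, and on the concave piece it lies above its chord.

**Theorem 5.** *For every source, every encoder with two codewords and positive transition probabilities is realizable.*

**Proof.** We first construct a double well in one variable. Let $a\ne b$ be positive, and let $\Lambda=(a-b)/\ln(a/b)$. This logarithmic mean lies strictly between the harmonic and arithmetic means. Hence the equation
$$
(a+b+2\sigma)(a+b-2\Lambda)=(a-b)^2
$$
defines a number $\sigma>0$. Choose $B>0$ so that $\phi(s)-B/(s+\sigma)$ has the same slope at $a$ and $b$, that is,
$$
\ln\frac ab=\frac{B(a-b)(a+b+2\sigma)}{(a+\sigma)^2(b+\sigma)^2}.
$$
Its defect at $(a,b)$ is then
$$
\ln\frac ab\,\Big[\frac{(a-b)^2}{a+b+2\sigma}-(a+b-2\Lambda)\Big]=0,
$$
so the two tangents coincide. Let $u$ be the function minus this tangent. Since $u''$ has the sign of $(s+\sigma)^3-2Bs$, observation (W) applies on $[0,\infty)$.

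Now let $r^1,r^2$ be the posteriors, and let $A=\{x:r^1_x\ne r^2_x\}$. For $x\in A$, apply the construction to $r^1_x,r^2_x$, obtaining $u_x,\sigma_x,B_x$. Put
$$
N_x=(r^2_x+\sigma_x)\frac{q_x-r^1_x}{r^2_x-r^1_x},\qquad N=\sum_AN_x,\qquad S=\sum_A(q_x+\sigma_x).
$$
The function $N_x^2/(q_x+\sigma_x)$ equals an affine function plus $c_xB_x/(q_x+\sigma_x)$, for some $c_x>0$. The poles therefore cancel in
$$
\psi_0=\sum_Ac_xu_x(q_x)+\Big[\sum_A\frac{N_x^2}{q_x+\sigma_x}-\frac{N^2}{S}\Big]=\sum_Ac_x\phi(q_x)-\frac{N^2}S+\text{affine}.
$$
By the Cauchy–Schwarz inequality the bracket is nonnegative, and it vanishes exactly when all the ratios $N_x/(q_x+\sigma_x)$ agree. Each ratio is 0 at $r^1_x$ and 1 at $r^2_x$. The bracket thus forces all letters into the same well.

For the remaining letters, put
$$
\Theta=\sum_{x\notin A}\big[q_x\ln(q_x/r^1_x)-q_x+r^1_x\big],\qquad Z=\sum_{x\notin A}(q_x-r^1_x).
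$$
Then $\Theta\ge Z^2/2n$. The function $\psi_0+\Theta$ vanishes exactly at $r^1$ and $r^2$ and grows quadratically there, so $\psi_0+\Theta\ge\gamma d^2$ for some $\gamma>0$.

We have $S=S_0-Z$ for a constant $S_0$, and
$$
\frac{N^2}S-\frac{(N+Z/2)^2}{S_0}=\frac{ZN(N-S)}{SS_0}-\frac{Z^2}{4S_0}.
$$
This is $O(|Z|\,d)$, because $Z$ and $N(N-S)$ vanish at both posteriors. For large $K$ it follows that
$$
\psi=\psi_0+\frac{N^2}S-\frac{(N+Z/2)^2}{S_0}+K\Theta\ \ge\ \frac\gamma2d^2 .
$$
This function vanishes at $r^1,r^2$ and has the form (4), with no vectors $w_j$. Its $G$ is convex, and strictly convex on the line through $r^1,r^2$, so we obtain a certificate. Finally, $J(a,b)=(a+b-2\Lambda)\ln(a/b)\neq0$ for $a\ne b$. Hence $J^{12}\ne0$, and Lemma 4 applies. ∎

For a binary source, no larger codebook survives.

**Theorem 6.** *Let $n=2$. An encoder is undominated if and only if it has at most two codewords. Every other encoder is strictly dominated by a realizable encoder with two codewords.*

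**Proof.** Identify $\Delta$ with $[0,1]$. The second derivative of a combination of $1,q,\phi(q),\phi(1-q)$ has at most one zero, unless it vanishes identically. By Rolle's theorem, a nonzero combination has neither four zeros nor two interior double zeros. In particular these functions form a Chebyshev system.

We use the following fact about Chebyshev systems of four functions [16, Ch. II, §§2–3]. Define the index of a positive measure by counting interior support points as 1 and endpoints as $\frac12$. A measure of index less than 2 is determined by its four moments. Any other measure has the same moments as a measure on two interior points.

For encoders, equality of the four moments means equality of the vertex values of $f$. So an encoder of index less than 2 is undominated, by Lemma 2. An encoder on two interior points is undominated by Theorem 5.

Let $\tau$ have at least three support points, and let $\tau'$ be the measure on two interior points with the same moments. If $z$ is neither $p$ nor a vertex, then $f_T(z)=\int\phi(\ell)\,d\tau$, with $\ell$ affine, positive and nonconstant. Let $H$ be the combination of the four functions that matches $\phi(\ell)$ in value and slope at the two atoms of $\tau'$. Then
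$$
q(1-q)\,(H-\phi(\ell))''=\text{affine}+\ell(0)\ell(1)/\ell(q)
$$
is strictly convex. By (W), $H>\phi(\ell)$ away from the atoms. Hence
$$
f_T(z)<\int H\,d\tau=\int H\,d\tau'=f_{T'}(z).\qquad∎
$$

**Comments:**

1. The rational lower bound for $\phi$, followed by Cauchy–Schwarz, is a two-point version of a classical proof of Pinsker's inequality [17].
2. The convexity in the last display but one is the key observation of Tang and Chen [9]. Theorem 6 reverses the quantifiers in their theorem, since one binary encoder improves on $T$ for all $Y$. It also removes the symmetry assumptions from the comparison in [10].

### 3.4 Symmetric encoders: a threshold in the rate

Let $X$ be uniform on $n\ge3$ letters. The encoder $T_\lambda$ copies $X$ with probability $\lambda$, and otherwise outputs a uniform letter. For $\lambda>0$ its $n$ posteriors are linearly independent. Its rate is
$$
R(\lambda)=\tfrac1n\big[\phi(1+(n-1)\lambda)+(n-1)\phi(1-\lambda)\big].
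$$

**Theorem 7.** *The function $E(\lambda)=\lambda R'(\lambda)/R(\lambda)$ has a unique minimizer $\lambda_n$ in $(0,1)$. For $0<\lambda<1$, the encoder $T_\lambda$ is realizable if and only if $\lambda>\lambda_n$. For $0<\lambda<\lambda_n$ it is strictly dominated by the encoder that sends $T_{\lambda_n}$ with probability $R(\lambda)/R(\lambda_n)$ and an erasure symbol otherwise. As $n\to\infty$, $R(\lambda_n)\to2$.*

**Proof.** *The shape of $E$.* We have $R''=(n-1)/A$, where $A=(1+(n-1)\lambda)(1-\lambda)$. For any constant $b$, the function $\lambda R'-bR$ has a double zero at 0, and its second derivative is a nonzero polynomial of degree at most two divided by $A^2$. So $E$ takes each value at most twice in $(0,1)$, counting multiplicity. Also $E=2-(n-2)\lambda/3+O(\lambda^2)$ near 0, and $E\to\infty$ at 1. Hence $E$ decreases strictly to a unique minimum and then increases strictly.

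*Reduction to one variable.* This step goes back to Witsenhausen [6]. Write
$$
f_\lambda(z)=f_{T_\lambda}(z)=\tfrac1n\sum_x\phi(1+\lambda(nz_x-1)).
$$
For $0<\mu<\nu\le1$ and $b>0$, we have $f_\nu-bf_\mu=\sum_xg(z_x)$, where $g$ is strictly convex up to some point of $[0,1]$ and strictly concave beyond it. At a minimizer, the coordinates in the convex part are equal, and at most one coordinate lies beyond it. So every minimizer has the form $(1-s)p+se_x$, with $0\le s\le1$. At such a point $f_\lambda=R(\lambda s)$.

*Below the threshold.* For $0<s<1$, the quantity
$$
\ln\frac{R(\lambda)}{R(\lambda s)}=\int_s^1E(\lambda u)\,\frac{du}u
$$
decreases strictly in $\lambda$ on $(0,\lambda_n]$. For $\lambda<\lambda_n$, the reduction now shows that $f_{\lambda_n}/R(\lambda_n)-f_\lambda/R(\lambda)$ is nonnegative, and vanishes exactly at $p$ and the vertices. Sending an encoder with probability $\kappa$ multiplies its $f$ by $\kappa$, so Lemma 2 gives strict domination.

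*At the threshold.* Fix $Y$ and $\beta$, and put $F(\lambda)=I(T_\lambda;Y)/R(\lambda)$. Then $\mathcal L(T_\lambda)=R\,(1-\beta F)$, and the previous step gives $F'(\lambda_n)\ge0$. If $T_{\lambda_n}$ were the unique minimizer, it would beat the constant encoder, so $1-\beta F(\lambda_n)<0$. But then $\mathcal L(T_\lambda)$ would have negative derivative at $\lambda_n$, a contradiction.

*Above the threshold.* Here we use a symmetric $Y$, as in [7, 8]. Give it the parameter $\mu=\lambda_n/\lambda$, and take $\beta=R'(\lambda)/(\mu R'(\lambda_n))$. Then $\mathcal L=\int(f_1-\beta f_\mu)\,d\tau$. By the reduction and Lemma 1, it suffices to show that $\lambda$ is the only minimizer of $h(s)=R(s)-\beta R(\mu s)$ on $[0,1]$.

We have $h(0)=h'(0)=h'(\lambda)=0$ and $h'(1^-)=+\infty$, while
$$
h(\lambda)=R(\lambda)\big[1-E(\lambda)/E(\lambda_n)\big]<0 .
$$
The numerator of $h''$ is quadratic, so $h'$ has at most three zeros in $[0,1)$, counting multiplicity. If $s\ne\lambda$ were a minimizer, these zeros would be $0,s,\lambda$, all simple. The signs of $h'$ would be $+,-,+$, making $h$ positive at the smaller of $s$ and $\lambda$. This is a contradiction.

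*The limit.* Put $\tilde R=\lambda R'-R$, so that $E'$ has the sign of $\lambda R''R-\tilde RR'$. Fix $a>0$, and take $\lambda=a/\ln n$ and $L=\ln(n\lambda)$. Up to errors $O(n^{-1/2})$,
$$
R=\lambda L+\phi(1-\lambda),\quad R'=L-\ln(1-\lambda),\quad \lambda R''=\frac1{1-\lambda},\quad\tilde R=-\ln(1-\lambda).
$$
Thus $\lambda R''R-\tilde RR'=\lambda\,(a/2-1+o(1))$, and $\lambda_n\ln n\to2$. Since $R$ is increasing and $R(a/\ln n)\to a$, we get $R(\lambda_n)\to2$. ∎

**Comments:**

1. The case $n=3$, where $\lambda_3\approx0.25$, shows that Theorem 5 fails for three codewords.
2. The same minimization determines the modified log-Sobolev constant of the complete graph [7].

### 3.5 Random encoders: a threshold in the number of codewords

Let $\rho$ be a distribution whose support $\mathcal A$ is a finite set of at least three positive numbers. Rescale it to have mean 1. Draw $g_{xt}$ independently from $\rho$, for $x\le n$ and $t\le k$, and define the source and the encoder by $p(x,t)\propto g_{xt}$.

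**Theorem 8.** *There are constants $0<c<C$, depending only on $\rho$, such that with probability tending to 1 as $n\to\infty$:*

*(a) if $2\le k\le c\ln n$, the encoder is realizable;*

*(b) if $C\ln n\le k\le n$, the encoder is strictly dominated.*

In the proof, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\rho$.

**Proof of (a).** Let $\bar X\in\mathcal A^k$ be the row of $g$ indexed by $X$. If $Y$ depends on $X$ only through $\bar X$, then so does every minimizer of $\mathcal L$. Indeed, averaging an encoder $T'$ over letters with equal rows preserves $I(T';Y)$ and lowers the rate by $I(X;T'|\bar X)$; see also [18]. So we may take $\bar X$ as the source.

The posteriors are $\hat r^t(g)\propto\hat\rho(g)g_t$, where $\hat\rho$ is the empirical law of the rows. By Chebyshev's inequality, $|\hat\rho-\rho^{\otimes k}|\le n^{-1/3}$ with probability tending to 1. For small $c$ all rows then occur, and
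$$
|\hat r^t-r^t|\le e^{O(k)}n^{-1/3},\qquad\text{where } r^t(g)=\rho^{\otimes k}(g)\,g_t . \tag{6}
$$
The measure $r^t$ is a product. Its $t$th factor is $\rho^*(a)=a\rho(a)$, and its other factors are $\rho$.

*A certificate for the $r^t$.* The proof of Theorem 5 gives a certificate $\psi_1=\sum_ac_a\phi(q_a)-G_1$ for the pair $\rho,\rho^*$. Scale it so that all $c_a\le1$. Let $\ell$ be affine, with $\ell(\rho)=0$ and $\ell(\rho^*)=1$. Choose $\varepsilon>0$ so that $G_1-\varepsilon\ell^2$ is strictly convex. For a distribution $q$ on $\mathcal A^k$ with marginals $q_t$, put
$$
\psi(q)=D(q\,\|\,q_1\otimes\dots\otimes q_k)+\sum_t\psi_1(q_t)+\frac\varepsilon k\Big(\sum_t\ell(q_t)-1\Big)^2 .
$$
This vanishes at each $r^t$.

By Pinsker's inequality and the quadratic growth of $\psi_1$, the distribution $q$ is within total variation $O(\sqrt{k\psi})$ of a product of factors $\rho$ and $\rho^*$. The number $j$ of factors $\rho^*$ differs from $\sum_t\ell(q_t)$ by $O(\sqrt{k\psi})$. The last term of $\psi$ then gives $|j-1|=O(\sqrt{k\psi})$. Either $j=1$ or $k\psi=\Omega(1)$, and in both cases $\psi=\Omega(d^2/k)$.

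Expanding the relative entropy gives
$$
\psi=\sum_g\phi(q(g))-\sum_{t,a}(1-c_a)\phi(q_t(a))-G,\qquad G=\sum_tG_1(q_t)-\frac\varepsilon k\Big(\sum_t\ell(q_t)-1\Big)^2,
$$
which has the form (4) after affine terms are absorbed in $G$. By Cauchy–Schwarz, the Hessian of $G$ is at least that of $\sum_t(G_1-\varepsilon\ell^2)(q_t)$. So $G$ is convex. On the affine hull of the $r^t$, the numbers $\ell(q_t)$ are barycentric coordinates, and the Hessian of $G$ is $\Omega(1/k)$. Adding the squared distance to the hull, as in Section 3.2, gives a certificate, again denoted $\psi$. Both its constant $\gamma$ and the Hessian of its $G$ are at least $e^{-O(k)}$.

*Independence.* We have $J^{st}(g)=\rho^{\otimes k}(g)J(g_s,g_t)$. Fix distinct $a_1,a_2,a_3\in\mathcal A$. Define $\chi$ by letting $\rho(a)\rho(b)\chi(a,b)$ equal $1$ on the arcs of the cycle $a_1\to a_2\to a_3\to a_1$, equal $-1$ on the reversed arcs, and vanish elsewhere. Then $\chi$ has $\rho$-mean zero in each variable. So $\chi(g_s,g_t)$ is orthogonal to $J^{s't'}$ for every other pair $s'<t'$. Its inner product with $J^{st}$ is
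$$
2\sum_{\rm cyclic}(a_2\ln a_1-a_1\ln a_2).
$$
This is nonzero, because three points on the graph of $\ln$ are not collinear.

Thus the $J^{st}$ are independent, and they have a dual system of norm $e^{O(k)}$. In (5) we may take $\pi_t=\ell(q_t)$ for $t<k$. The interpolant of Lemma 4(a) then has coefficients at most $e^{O(k)}$ times the size of the data. By (6), these conclusions also hold at the $\hat r^t$ when $c$ is small.

*Correction.* All coordinates of $r^t$ are at least $e^{-O(k)}$. So there are balls of radius $e^{-O(k)}$ around the $r^t$ on which the first three derivatives of $\psi$ are at most $e^{O(k)}$, and its Hessian is at least $e^{-O(k)}$. Outside these balls $\psi\ge e^{-O(k)}$.

By (6), the values and gradients of $\psi$ at the $\hat r^t$ are at most $e^{O(k)}n^{-1/3}$. So are the coefficients of their interpolant $\omega$. For small $c$ this is negligible against all the lower bounds above. Hence $\psi-\omega$ is a certificate for the $\hat r^t$, and Lemma 4(b) applies. ∎

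**Proof of (b).** We choose constants in the order: $\eta$ small, then $\delta<\eta$ small, then $C\ge1/\delta$ large. The numbers $np_x$, $kP_x(t)$ and $kQ(t)$ lie between positive constants. For $z\in\Delta$ write $v_x=z_x/p_x-1$.

*Two properties of the random matrix.* Put $R_0=\mathbb E\phi(g_{xt})>0$ and $R_1=-\mathbb E\ln g_{xt}>0$. Hoeffding's inequality and a union bound show that, with probability tending to 1,
$$
|D(P_x\|Q)-R_0|\le\delta,\qquad|D(P_{x'}\|P_x)-R_0-R_1|\le\delta\qquad\text{for all }x\neq x'. \tag{7}
$$
With probability tending to 1 we also have, for all $z$,
$$
\|zP/Q-1\|_{L^2(Q)}=O\Big(|z-p|+\sqrt{D(z\|p)/k}\Big). \tag{8}
$$
This is a matrix deviation bound of the type studied in [19]. We prove it directly.

Let $M$ be the matrix $(g_{xt}-1)$. The vector $zP-Q$ is the projection of $M^{\mathsf T}v/\sum g_{xt}$ onto the vectors with sum zero. So the left side of (8) is $O(|M^{\mathsf T}v|/(n\sqrt k))$. Take a $\frac12$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ points. It suffices to show, for $\xi=Mu$ and each $u$ in the net, that
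$$
\langle v,\xi\rangle/n=O\big(\sqrt k\,|z-p|+\sqrt{D(z\|p)}\big).
$$
The $\xi_x$ are independent, and $\mathbb Ee^{\xi_x^2/K}\le2$ for a constant $K$. By Markov's inequality and a union bound, except with probability $3e^{-3k}$, every set of $j\ge1$ coordinates satisfies
$$
\sum\xi_x^2\le K\big(2j\ln(en/j)+3k\big).
$$
With probability tending to 1 this holds on the whole net.

Order the coordinates by decreasing absolute value. Let $j$ be the last rank at which $\xi_{(j)}^2>4K\ln(en/j)$, or 0 if there is none. Write $\xi=\xi'+\xi''$, where $\xi''$ consists of the top $j$ coordinates. For $j\ge1$ the last display gives $2j\ln(en/j)\le3k$. Hence $|\xi''|^2\le6Kk$, and $\xi''$ contributes $O(\sqrt k\,|z-p|)$.

The remaining part satisfies $\frac1n\sum_xe^{\xi_x'^2/8K}=O(1)$. Thus $\zeta_x=\xi'_x/(np_x)$ is sub-Gaussian under $p$, with constant $O(1)$. The variational formula for relative entropy gives $\langle v,\xi'\rangle/n=\langle z-p,\zeta\rangle=O(\sqrt{D(z\|p)})$. This proves (8).

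*The competitor.* Put $\kappa=2R_0/\ln n$. For $s\in[\frac14,\frac34]^n$, let $\sigma=\langle p,s\rangle$ and $U_x=p_xs_x/\sigma$. The encoder $T'$ sends an erasure with probability $1-\kappa$. Otherwise it copies $x$ with probability $s_x$, and draws a letter from $U$ with probability $1-s_x$. Its unerased output has law $U$. With $\Phi(u)=\phi(1+u)-u\ge0$,
$$
f_{T'}(z)=\kappa\sum_xU_x\,\Phi\big(\sigma(v_x-\bar v)\big),\qquad\bar v=\langle U,v\rangle . \tag{9}
$$
In particular $f_{T'}(e_x)=2R_0s_x+o(1)$, uniformly in $s$. By (7), $f_{T'}(e_x)-f_T(e_x)$ has opposite signs on the faces $s_x=\frac14$ and $s_x=\frac34$. The Poincaré–Miranda theorem gives an $s$ for which all these differences vanish, and we fix it. By Lemma 2, it remains to prove $f_{T'}(z)>f_T(z)$ when $z$ is neither $p$ nor a vertex.

*Case 1: $\max_xz_x\le\eta$.* The function $\Psi(u)=\Phi(|u|)$ is even and convex. It satisfies $\Psi(2u)\le4\Psi(u)$, and $\Psi\le\Phi\le3\Psi$ on $[-1,\infty)$. Since $\mathbb E_pv=0$, Jensen's inequality gives $\Psi(\bar v)\le\mathbb E_p\Psi(v-\bar v)$, and hence $\mathbb E_p\Psi(v)\le4\,\mathbb E_p\Psi(v-\bar v)$. Now $D(z\|p)=\mathbb E_p\Phi(v)$, $U\ge p/3$ and $\sigma\ge\frac14$, so (9) yields
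$$
f_{T'}(z)=\Omega\big(D(z\|p)/\ln n\big). \tag{10}
$$
If $v_x\le\sqrt n$, then $p_xv_x^2=O(n^{-1/2})\Phi(v_x)$. Otherwise $\Phi(v_x)\ge\frac13v_x\ln n$ for large $n$, while $p_xv_x\le\eta$. So $|z-p|^2\le3\eta D(z\|p)/\ln n$. Since $f_T(z)$ is at most the square of the left side of (8),
$$
f_T(z)=O(\eta+1/C)\,D(z\|p)/\ln n<f_{T'}(z).
$$

*Case 2: $z_x=1-\varepsilon$ for some $x$, with $0<\varepsilon\le\eta$.* We use the identity
$$
I_z=\sum_{x'}z_{x'}D(P_{x'}\|P_x)-D(zP\|P_x).
$$
For $T$, Eq. (7) gives $I_z(T)\ge\varepsilon(R_0+R_1-\delta)-O(\varepsilon^2)$. The rows of $T'$ satisfy $P'_x\ge Q'/4$, and they agree with its output law $Q'$ on the erasure. So
$$
I_z(T')\le\varepsilon(R_0+\delta+\kappa\ln4)<I_z(T).
$$
By (3), this is the required inequality.

*Case 3: the largest coordinate $z_{x_0}$ lies in $(\eta,1-\eta)$.* Let $H=\{x:z_x\ge\delta\}$ and $a=\sum_Hz_x$. Put
$$
\tilde z=z\mathbf 1_H+(1-a)p,\qquad\hat z=z\mathbf 1_{H^c}+ap .
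$$
Then $z-\tilde z=\hat z-p$, which has norm at most $\sqrt\delta+o(1)$, and $D(\hat z\|p)\le\ln n+O(1)$. Apply (8) to $\hat z$. Since $\phi$ is Lipschitz on the range of the likelihood ratios, we get $f_T(z)\le f_T(\tilde z)+O(\sqrt\delta)$. Next,
$$
f_T(\tilde z)=\sum_Hz_xf_T(e_x)-\Big[\sum_Hz_xD(P_x\|\tilde zP)+(1-a)D(Q\|\tilde zP)\Big].
$$
By (7) and the boundedness of the likelihood ratios, $P_{x_0}$ is at total variation distance $\Omega(1)$ from $Q$ and from every other row. So $\tilde zP$ is at distance $\Omega(1)$ either from $P_{x_0}$ or from all of these others. Each of the two groups has weight at least $\eta$ in the bracket, which is therefore $\Omega(\eta)$ by Pinsker's inequality.

For $T'$, keep only the terms $x\in H$ in (9). Given input $z$ and no erasure, such a letter has probability at least $z_xs_x$ and likelihood ratio $\Omega(\delta n)$. Hence
$$
f_{T'}(z)\ge\sum_H2R_0z_xs_x-o(1)=\sum_Hz_xf_T(e_x)-o(1).
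$$
Altogether, $f_{T'}(z)-f_T(z)\ge\Omega(\eta)-O(\sqrt\delta)-o(1)>0$. ∎

**Comments:**

1. The loss in (b) can be large. If every value of $Y$ has probability at least $n^{-1/2}$, then $v_x\le\sqrt n$ for all its posteriors. Eqs. (8) and (10) give
$$
I(T;Y)=O\big((k^{-1}+n^{-1/2})\ln n\big)\,I(T';Y).
$$
For $k\gg\ln n$, the random encoder keeps a vanishing fraction of what the single encoder $T'$ keeps at the same rate, for all these $Y$.
2. The proof of (b) needs only that $\rho$ is not a point mass and is supported on a compact subset of $(0,\infty)$.

### Further work

We have found the order of the threshold in Theorem 8, but not whether $c$ and $C$ can be made to coincide, and we have proved part (a) only for finitely supported $\rho$. Theorem 3 leaves open which undominated encoders are realizable exactly. Finally, our competitors may use more codewords than the encoders they beat. The inverse problem at a fixed cardinality, which belongs to the annealing curves of [1], may have a different answer.
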